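# On the Construction of Minimal Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Desjardins states that four graphical operators suffice to obtain every minimal causal model from an expansion of its inducing path graph. The published argument is a sketch, which refers to a long proof elsewhere. We give a short and complete proof. If the inducing path graph contains a certain pattern on three variables, the operators can build any target graph edge by edge. If it does not, every minimal model is already an expansion. We also show that the theorem becomes false if every intermediate graph must have the given inducing path graph.

## 1 Introduction

Statistical data rarely single out one causal explanation. When some causes are unmeasured, infinitely many directed acyclic graphs imply the same dependencies among the measured variables. A researcher who wishes to compare these explanations needs some way of constructing the simplest ones.

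Without latent variables, Markov equivalent models are linked by reversals of single edges [1]. Similar transformations link equivalent maximal ancestral graphs [9, 11], but those graphs do not display the latents. Desjardins [2] works with the latents explicitly. His main theorem (Theorem 2 of [2]) says that every minimal model can be constructed from an expansion of its inducing path graph by removing edges, collapsing variables, embedding latents and connecting latents.

The argument sketched in [2] treats models of increasing complexity in successive stages, with separate graphical tests for the removal, collapse, embedding and connection of latents. The full proof, described there as quite long, is deferred to [3]. We have not seen [3], and we know of no other proof.

In this paper, we prove the theorem from the definitions, without those stages or tests. The main observation is that a loop of four operations duplicates a latent common cause. Two copies yield a loose edge, and any graph can be glued together from loose edges.

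The graphs met along the way need not have the original inducing path graph, and some steps collapse a latent into an observable. The statement and definitions in [2] allow both. We show by an example that the theorem is false if either is forbidden. This example plays no part in the proof of the theorem.

## 2 Formal preliminaries

Fix a finite nonempty set of **observables**. A **model** is a finite directed acyclic graph whose variables are the observables together with any number of **latents**. Models that differ only in the names of their latents are identified. Every variable counts as its own ancestor and descendant. A **fork** on two observables $A,B$ is a pattern $A\leftarrow l\rightarrow B$, where $l$ is a latent with no other edges.

An interior variable of a path is a **collider** if both adjacent edges of the path point into it. An **inducing path** between distinct observables $A$ and $B$ is a path on which every interior observable is a collider, and every collider is an ancestor of $A$ or $B$ [7, 10]. If its first edge points away from $A$, then $A$ is an ancestor of $B$. Indeed the first collider, or $B$ if there is none, is a proper descendant of $A$, and so must be an ancestor of $B$. In particular, every inducing path points into at least one of its ends.

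The **inducing path graph** (IPG) entailed by a model joins two observables when there is an inducing path between them. The edge has an arrowhead at $B$ when some such path points into $B$. Its edges are written $A\overset{ip}{\rightarrow}B$ and $A\overset{ip}{\leftrightarrow}B$. By the previous remark, the $\overset{ip}{\rightarrow}$ edges form no directed cycle.

We also use the **latent projection** of Pearl and Verma [6]. For a variable $v$, let $\mathbf D(v)$ be the set of observables other than $v$ that can be reached from $v$ by a directed path whose interior variables are all latent. The projection consists of two relations on distinct observables:

- $A\Rightarrow B$ if $B\in\mathbf D(A)$;
- $A\Leftrightarrow B$ if $A,B\in\mathbf D(l)$ for some latent $l$.

In the second case the two paths can be taken to share only their initial latent, by starting them at their last common variable. Either relation therefore gives an inducing path from $A$ into $B$.

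## 3 Construction of causal models

### 3.1 Minimal models

The following definitions are those of [2]. There are four operators, each to be applied only when its result is acyclic.

- $\mathbf{RE}_e$ removes the edge $e$.
- $\mathbf{CV}_{v,w}$ collapses a variable $v$ into any other variable $w$. It substitutes $w$ for $v$ and deletes loops.
- $\mathbf{EL}_{A,B,C,l}$ applies to edges $A\to B$, $l\to B$, $l\to C$, with $A,B,C$ observable and $l$ latent. It replaces $A\to B$ by $A\to l$, and adds a new fork on $B,C$.
- $\mathbf{CL}_{l,l',B}$ applies to edges $l\to B$, $l'\to B$, with $B$ observable and $l,l'$ latent. It replaces $l\to B$ by $l\to l'$.

No operator restores a lost observable, so we need only consider $\mathbf{CV}_{v,w}$ with $v$ latent. An isolated latent can be discarded by collapsing it into an observable.

A **reduction** of $M$ is a model with the same IPG that is obtained from $M$ by finitely many applications of $\mathbf{RE}$ and $\mathbf{CV}$. The model $M$ is **minimal** if it has no reduction other than itself. A minimal model thus has no isolated latent.

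### 3.2 Constructing minimal models

An **expansion** of an IPG $G$ has an edge $A\to B$ for each edge $A\overset{ip}{\rightarrow}B$, and a fork on $A,B$ for each edge $A\overset{ip}{\leftrightarrow}B$. The two children of a fork may also be joined by a **hidden edge**, provided that the hidden edges create no cycle and no inducing path unaccounted for in $G$. Choosing no hidden edges always gives an expansion.

**Theorem 1** (Theorem 2 of [2]) *If $M$ is a minimal model entailing the IPG $G$, then a finite sequence of the operators $\mathbf{RE}$, $\mathbf{CV}$, $\mathbf{EL}$ and $\mathbf{CL}$ transforms some expansion of $G$ into $M$.*

The proof, given in the appendix, turns on one pattern. A **confounded collider** in $G$ consists of three distinct observables with

$$A\overset{ip}{\rightarrow}B\overset{ip}{\leftrightarrow}C\qquad\text{or}\qquad A\overset{ip}{\leftrightarrow}B\overset{ip}{\leftrightarrow}C .$$

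If $G$ contains one, an explicit sequence leads from any expansion to $M$ (Lemma 3). Its length is linear in the total number of edges of $G$ and $M$. If $G$ contains none, $M$ is itself an expansion (Lemma 5).

## 4 Constructions that preserve the IPG

The sketch in [2] aims at more than the theorem states. Its procedure collapses latents only with one another, and the models it generates all entail $G$. Neither restriction can be added to the theorem.

**Theorem 2** *There is a minimal model $M$, with IPG $G$, such that every sequence of the four operators leading from an expansion of $G$ to $M$ collapses a latent into an observable, and passes through a model that does not entail $G$.*

In particular, the procedure as sketched in [2] misses some minimal models.

### 4.1 Example

In the grid $\{1,\dots,10\}^3$, fixing one coordinate defines a **plane**, and fixing two defines a **line**. The observables are the 30 planes, the 300 lines, and one further variable $W$. They have no children in $M$. The latents of $M$ are:

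- for each point $t$, a latent $u_t$ whose children are the three planes through $t$;
- for each line $\lambda$ and point $t\in\lambda$, a latent $s_{t,\lambda}$ with children $\lambda$ and $u_t$;
- for each line $\lambda$, a latent $r_\lambda$ with children $\lambda$ and $W$.

This makes 4300 latents. We show in the appendix that $M$ is minimal, while the only expansion of its IPG has 4200 latents. The missing latents must come from $\mathbf{EL}$, which needs an edge between observables. No model with this IPG has such an edge.

## 5 Conclusion

The four operators reach every minimal model because a single confounded collider lets them reach every model without isolated latents. Our construction takes the target model as given, and we make no claim about the cost of listing all minimal models. By Theorem 2, a listing procedure that starts from expansions and preserves the IPG at every step needs more than these four operators.

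## 6 Appendix: Proofs

**Theorem 1** *If $M$ is a minimal model entailing the IPG $G$, then a finite sequence of the operators $\mathbf{RE}$, $\mathbf{CV}$, $\mathbf{EL}$ and $\mathbf{CL}$ transforms some expansion of $G$ into $M$.*

We begin with the construction.

**Lemma 3** *If $G$ has a confounded collider, then every model $M$ without isolated latents can be obtained from every expansion of $G$.*

**Proof:** Let $A,B,C$ be a confounded collider. Let $F_k$ be the model consisting of the edge $A\to B$ and $k$ forks on $B,C$, with all other observables isolated.

The expansion contains a fork on $B,C$, and either the edge $A\to B$ or a fork on $A,B$. Keep these two pieces, and remove all other edges and latents. If we kept a fork on $A,B$, collapse its latent into $A$. We now have $F_1$.

Let $l$ be a latent of $F_k$, and apply the following operations.

1. $\mathbf{EL}_{A,B,C,l}$ replaces $A\to B$ by $A\to l$, and adds a fork with latent $l'$.
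2. $\mathbf{CV}_{l,A}$ eliminates $l$, leaving the edges $A\to B$ and $A\to C$.
3. $\mathbf{EL}_{A,C,B,l'}$ replaces $A\to C$ by $A\to l'$, and adds another fork.
4. $\mathbf{RE}$ removes $A\to l'$.

One fork is lost and two are gained, so the result is $F_{k+1}$. No cycle arises, since every edge goes forward in the order $A$, latents, $\{B,C\}$.

Let $x_1\to y_1,\dots,x_n\to y_n$ be the edges of $M$. Repeat the loop until there are at least $2n$ forks, and choose distinct latents $p_1,q_1,\dots,p_n,q_n$. Apply each $\mathbf{CL}_{p_i,q_i,B}$, remove all edges into $B$ and $C$, and discard any surplus latent. What remains is $n$ disjoint edges $p_i\to q_i$ and the isolated observables.

Label $p_i$ by $x_i$, $q_i$ by $y_i$, and each observable by itself. As long as a latent shares its label with another variable, collapse it into that variable. At every step the labels carry edges to edges of $M$, so no cycle arises. At the end each variable of $M$ is the label of exactly one variable, and each edge of $M$ is present. The result is $M$. $\square$

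For the other case we need a standard property of the projection.

**Lemma 4** *If a model has an inducing path from $A$ into $B$, then there are distinct observables $A=V_0,V_1,\dots,V_k=B$, all ancestors of $A$ or $B$, such that $V_0\Rightarrow V_1$ or $V_0\Leftrightarrow V_1$, and $V_i\Leftrightarrow V_{i+1}$ for $1\le i<k$.*

**Proof:** Cut the path at its colliders. The interior variables of each piece are latent non-colliders. Each piece therefore consists of two directed paths leaving a latent, except that the first may be a directed path leaving $A$.

List $A$, the colliders in order, and $B$. Replace each latent collider by the first observable on a directed path from it to $A$ or $B$. Consecutive terms are now equal or related as required. Cutting out the stretch between two equal terms preserves this property, so all repetitions can be removed. $\square$

The simplifications in the next proof are of a familiar kind; compare Lemmas 3.7–3.9 of Evans [4].

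**Lemma 5** *If $G$ has no confounded collider, then every minimal model $M$ entailing $G$ is an expansion of $G$.*

**Proof:** In $M$, no three distinct observables satisfy $A\Rightarrow B\Leftrightarrow C$ or $A\Leftrightarrow B\Leftrightarrow C$. Hence $|\mathbf D(l)|\le2$ for every latent $l$. Also $k=1$ in Lemma 4, so

$$\text{there is an inducing path from $A$ into $B$ if and only if } A\Rightarrow B \text{ or } A\Leftrightarrow B. \tag{1}$$

The same reasoning applies to any model with the same projection as $M$, so every such model entails $G$. By minimality, no removal or collapse in $M$ can preserve the projection.

*Every latent has at least two children.* A childless latent could be removed together with its edges. A latent $l$ with a single child $c$ could be collapsed into $c$. This creates no cycle and changes no other set $\mathbf D(v)$. It preserves the projection, because $\mathbf D(l)$ is $\{c\}$ if $c$ is observable and $\mathbf D(c)$ if $c$ is latent.

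*A latent $l$ with no latent child has no parent.* Such a latent has exactly two children $B,C$. Consider any $v\ne l$ that reaches $l$ by a directed path with latent interior. By acyclicity $v\ne B,C$. If $v$ were observable we would have $v\Rightarrow B\Leftrightarrow C$. So $v$ is latent, and $\mathbf D(v)=\{B,C\}$. Removing an edge into $l$ could only shrink these sets $\mathbf D(v)$, and $l$ would still give $B\Leftrightarrow C$. The projection would be preserved, so there is no such edge.

If some latent had a latent child, following latent children would lead to a latent with a parent and no latent child. Hence every latent is the center of a fork. No pair carries two forks, since their latents could be collapsed.

By (1) and acyclicity, the pairs carrying a fork are exactly the $\overset{ip}{\leftrightarrow}$ edges of $G$. On every other pair, $M$ has $A\to B$ exactly when $G$ has $A\overset{ip}{\rightarrow}B$. The remaining edges of $M$ are hidden edges, and they are admissible because $M$ is acyclic and entails $G$. $\square$

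**Proof of Theorem 1:** If $G$ has a confounded collider, apply Lemma 3. Otherwise, by Lemma 5, the empty sequence suffices. $\square$

The rest of the appendix concerns only the example.

**Theorem 2** *There is a minimal model $M$, with IPG $G$, such that every sequence of the four operators leading from an expansion of $G$ to $M$ collapses a latent into an observable, and passes through a model that does not entail $G$.*

**Proof:** Let $M$ be the model of Section 4.1. When no observable is an ancestor of another, Lemma 4 shows that the edges of the IPG are exactly the $\Leftrightarrow$ pairs. Thus $G$ has only $\overset{ip}{\leftrightarrow}$ edges, 4200 in all. They join nonparallel planes (300), lines to the planes they meet (3600), and lines to $W$ (300).

*Step 1. In a model entailing $G$, no observable is an ancestor of another.*

Otherwise $A\Rightarrow B$ for some adjacent $A,B$. There is a neighbor $C\ne B$ of $A$ that is not adjacent to $B$:

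- if $B$ is a line, take another line adjacent to $A$;
- if $B=W$, take a plane meeting the line $A$;
- if $B$ is a plane and $A$ is a line, take $W$;
- if $A$ and $B$ are planes, take another plane parallel to $B$.

Take inducing paths $U_1$ from $C$ into $A$ and $U_2$ from $B$ into $A$. Follow $U_1$ to its first variable $x$ on $U_2$, and then follow $U_2$ back to $B$. We claim that this is an inducing path between $C$ and $B$, which is a contradiction.

Ancestors of $A$ are ancestors of $B$, so only $x$ needs checking, and only if it is interior. If $x$ is observable, both paths arrive at it with an arrowhead, so it is a collider. Whenever $x$ is a collider, $U_1$ continues from it by a directed path, possibly trivial, to $A$ or to a collider of $U_1$. So $x$ is an ancestor of $C$ or $B$, as required.

*Step 2. Every construction of $M$ has the two stated properties.*

An expansion of $G$ has no hidden edge $A\to B$, since with $C$ as above the forks on $C,A$ and $A,B$ would form a new inducing path. So the only expansion consists of 4200 forks. As $M$ has 4300 latents, $\mathbf{EL}$ must be used, and some intermediate model has an edge between observables. By Step 1 that model does not entail $G$. Moreover, as long as the observables are childless, only the collapse of a latent into an observable can give one of them a child.

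*Step 3. $M$ is minimal.*

Let $N$ be a reduction of $M$. Let $f$ send each variable of $M$ to the variable of $N$ that it becomes. Every edge of $N$ is the image of an edge of $M$. By Step 1 and Lemma 4, the sets $\mathbf D(l)$ in $N$ are cliques covering the edges of $G$, and $\mathbf D(l)$ contains every observable descendant of $l$. (For latents viewed as clique covers, see [5, 8]. The count below starts from the usual fooling set bound for such covers.)

Call $(\lambda,P)$ a **special pair** if $\lambda$ is a line and $P$ is either $W$ or a plane perpendicular to $\lambda$. There are 3300 special pairs. No clique contains two of them, because lines are pairwise nonadjacent, and so are the eleven partners of any one line.

For each special pair $\kappa=(\lambda,P)$, choose a latent $l_\kappa$ of $N$ with directed paths to $\lambda$ and $P$ sharing only $l_\kappa$. Choose also an edge $e_\kappa$ of $M$ whose image begins the path to $P$. Since $\mathbf D(l_\kappa)$ contains just one special pair,

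$$\text{the latents $l_\kappa$ are distinct, and none is a child of another.} \tag{2}$$

So the chosen edges have distinct tails, and the head of one is never the tail of another. By Step 1, none points into a line. The candidates are thus the 300 edges $r_\lambda\to W$ and the six edges at each of the 1000 latents $u_t$. Choosing an edge out of $u_t$ excludes the other five edges at $u_t$. To reach a total of 3300, the chosen edges must be exactly the edges $r_\lambda\to W$ and $s_{t,\lambda}\to u_t$.

The $l_\kappa$ are therefore the images of the $r_\lambda$ and $s_{t,\lambda}$. By (2), none of these latents has been collapsed with any other variable. Each keeps both of its edges, since $l_\kappa$ has two children.

The $r_\lambda$ account for all the special pairs containing $W$. The pair belonging to $s_{t,\lambda}$ is therefore $(\lambda,P)$, where $P$ is a plane perpendicular to $\lambda$ and a descendant of $f(u_t)$. All three parents of $u_t$ keep their edges, so $P$ is adjacent to all three lines through $t$. This forces $t\in P$.

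Letting $\lambda$ vary, we see that all three planes through $t$ are descendants of $f(u_t)$. So $f(u_t)$ is latent, by Step 1. Also $f(u_t)\neq f(u_{t'})$ for $t\ne t'$, since distinct parallel planes are nonadjacent. Thus no variables have been collapsed at all, and each $u_t$ keeps its three outgoing edges. Hence $N=M$. $\square$

## References

[1] D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *Uncertainty in Artificial Intelligence (UAI)*, 1995.

[2] B. Desjardins. On the semi-Markov equivalence of causal models. *UAI*, 1998. arXiv:1301.7370.

[3] B. Desjardins. *On the Theoretical Limits to Reliable Causal Inference*. Doctoral dissertation, University of Pittsburgh.

[4] R. J. Evans. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics* 43, 2016. arXiv:1408.1809, whose numbering we use.

[5] A. Markham and M. Grosse-Wentrup. Measurement dependence inducing latent causal models. arXiv:1910.08778, 2019.

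[6] J. Pearl and T. Verma. A theory of inferred causation. *Principles of Knowledge Representation and Reasoning*, 1991.

[7] P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*. Springer, 1993.

[8] J. Textor, A. Idelberger and M. Liśkiewicz. Learning from pairwise marginal independencies. *UAI*, 2015. arXiv:1508.00280.

[9] J. Tian. Generating Markov equivalent maximal ancestral graphs by single edge replacement. *UAI*, 2005. arXiv:1207.1428.

[10] T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

[11] J. Zhang and P. Spirtes. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. *UAI*, 2005. arXiv:1207.1419.
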